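# Stronger lifted inequalities for submodular utility functions with a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected utility maximization with binary decisions leads to the set $P=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\le f(a'x+d),\ b'x\le B\}$, where $f$ is concave and $a,b\ge 0$. We study the uplifting of the submodular inequality of a set $S$ that fits in the knapsack. First, we give a sequence independent lifting function that uses the knapsack constraint and never exceeds the exact unconstrained lifting function of Shi, Prokopyev and Zeng. If one item of $S$ maximizes both $a_i$ and $b_i$ over $S$, ours is the least valid function with this property. Second, for nondecreasing $f$ and an arbitrary knapsack, we compute a valid lifting that is within $\epsilon$ of a facet and, at a prescribed point, within $\epsilon$ of the most violated lifting. Errors are additive and measured in units of the range of $f$, and the time is polynomial in $n$ and $1/\epsilon$. Computing a lifted facet exactly is NP-hard.

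*Keywords:* Submodularity, lifting, facets, knapsack constraint, mixed integer nonlinear programming.

## 1 Introduction

A risk averse decision maker chooses $x\in\{0,1\}^n$ under a budget and receives the payoff $v_k'x$ with probability $\pi_k$. For a concave utility function $f$, the problem is

$$\max\Big\{\sum_k\pi_kf(v_k'x): b'x\le B,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

If the payoffs are nonnegative and each scenario is given its own utility variable, then (1) is a linear problem over sets of the form

$$P=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\le f(a'x+d),\ b'x\le B\},\tag{2}$$

with $a,b\in\mathbb R^n_+$. Valid inequalities for $P$ thus serve as cutting planes for (1).

The function $f(a'x+d)$ is submodular, so the inequalities of Nemhauser and Wolsey [8] apply. Ahmed and Atamtürk [1] strengthened them by sequence independent lifting [5, 10], ignoring the knapsack. Yu and Ahmed [11, Theorem 6] took the knapsack into account. They relax it to a cardinality bound $k_0$ common to all lifted variables, drop integrality, and enlarge $k_0$ until the lifting function is subadditive. The result is a valid inequality with no guarantee on its strength.

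Shi, Prokopyev and Zeng [9] later proved that the exact unconstrained lifting function is itself subadditive. They obtained facets for the unconstrained set and for disjoint cardinality constraints. Li, Wang, Chen and Dai [7] extended the unconstrained results to bounded integer variables. We are not aware of comparable results for a general knapsack constraint.

We lift the same seed inequality as [11], for a set $S$ that fits in the knapsack, and prove two main results.

Theorem 6 gives a lifting function of both $a_j$ and $b_j$. It is valid for every knapsack and is never larger than the unconstrained function of [9]. It is the least such function when one item of $S$ maximizes both $a_i$ and $b_i$ over $S$. It is also never larger than the function of [11] when $k_0\ge|S|-1$. A relaxation that retains both comparisons takes $O(|S|^2)$ operations per coefficient.

Theorem 15 treats every knapsack and every nondecreasing concave $f$, up to an additive error $\epsilon$ times the range of $f$. It tightens any valid lifting, including that of [11] for any $k_0$, until no coefficient can be lowered by more than the error. It also finds a valid lifting that is close to a facet and is nearly the most violated of all valid liftings. Proposition 11 shows that the error cannot be removed in polynomial time unless P = NP.

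Along the way we obtain exact facets for two classes of knapsack instances, and for arbitrary matroids in place of the partition matroids of [9].

## 2 Valid inequalities by lifting

In this section $f:\mathbb R\to\mathbb R$ is any concave function, and $d$ is absorbed into $f$. Write $[p]=\{1,\dots,p\}$, $N=[n]$ and $v(T)=\sum_{i\in T}v_i$. We call $a_i$ the *weight* and $b_i$ the *size* of item $i$. We assume $b_i\le B$ for all $i$, so $\operatorname{conv}(P)$ has dimension $n+1$.

Fix a nonempty set $S$ with $b(S)\le B$. Number the items so that $S=[l]$ and $a_1\ge\dots\ge a_l$, breaking ties in favor of larger size. Let $\bar S=N\setminus S$, $\sigma=B-b(S)$, and

$$\phi(u)=f(a(S))-f(a(S)-u),\qquad \rho_i=\phi(a_i)\quad(i\in S).$$

The function $\phi$ is convex and $\phi(0)=0$.

### 2.1 Uplifting

A *lifting* is an inequality

$$w\le f(a(S))-\sum_{i\in S}\rho_i(1-x_i)+\sum_{j\in\bar S}\alpha_jx_j.\tag{3}$$

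Let $\Pi$ be the set of all $\alpha$ for which (3) is valid for $P$.

A set $R\subseteq S$ *makes room* for $\beta$ if $\beta\le\sigma+b(R)$. A pair $(J,R)$ with $J\subseteq\bar S$ is *feasible* if $R$ makes room for $b(J)$, that is, if $(S\setminus R)\cup J$ fits in the knapsack. Define

$$\Phi(z,R)=\sum_{i\in R}\phi(a_i)-\phi(a(R)-z).$$

Evaluating (3) at $(S\setminus R)\cup J$ shows that $\alpha\in\Pi$ if and only if

$$\alpha(J)\ge\Phi(a(J),R)\quad\text{for all feasible }(J,R).\tag{4}$$

The exact lifting function is

$$\zeta(z,\beta)=\max\{\Phi(z,R):R\subseteq S\text{ makes room for }\beta\}.$$

Every $\alpha\in\Pi$ satisfies $\alpha_j\ge\zeta(a_j,b_j)$.

We will also apply $\Phi$, with the same $\phi$, to artificial items. For any finite set $W$ of items with nonnegative weights and any $z\ge0$, let $G_W(z)=\max_{R\subseteq W}\Phi(z,R)$. Then $G:=G_S$ is the unconstrained lifting function used in [9].

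The next two lemmas collect its properties. The exchange arguments and the greedy solution go back to [1, 11], and subadditivity is due to [9].

**Lemma 1.** *Let $u=a(R)-z$.*

1. *Deleting an item $i\in R$ with $a_i\le u$ does not decrease $\Phi(z,R)$.*
2. *If $u\le0$, adding an item does not decrease $\Phi(z,R)$.*
3. *As a function of the weight of one item $i\in R$, the value $\Phi(z,R)$ is nondecreasing if $u\le a_i$ and nonincreasing if $u\ge a_i$.*

*Proof.* In the first two cases the changes are $\phi(u)-\phi(u-a_i)-\phi(a_i)$ and $\phi(a_i)-\phi(u+a_i)+\phi(u)$. Both are nonnegative by convexity. In the third case, the dependence on the weight $v$ is through $\phi(v)-\phi(v+u_0)$, where $u_0=u-a_i$ is fixed. This is nondecreasing for $u_0\le0$ and nonincreasing for $u_0\ge0$. □

Write $W\preceq W'$ if some injection from $W$ to $W'$ maps every item to one of at least the same weight.

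**Lemma 2.** *Order $W$ by nonincreasing weight.*

1. *$G_W(z)$ is attained by the greedy set, which is the shortest prefix of weight at least $z$, or $W$ if there is none. In particular, $G_W(0)=0$.*
2. *If $W\preceq W'$, then $G_W\le G_{W'}$.*
3. *$G_W$ is subadditive on $\mathbb R_+$.*

*Proof.* For part 1, start from any $R$ and add items while $u=a(R)-z<0$ and $R\ne W$. If $u$ is still negative, we have reached the greedy set. Otherwise repeat the following step. Delete an item with $a_i\le u$ if there is one. If there is none and $R$ is not a prefix, replace an item of $R$ by an earlier item outside $R$.

Each step keeps $u\ge0$ and reduces the sum of the positions in $R$. The process therefore ends at a prefix with $u\ge0$ and $u<a_i$ for all $i\in R$, which is the greedy set. By Lemma 1, $\Phi$ never decreases.

For part 2, every item of the greedy set satisfies $u\le a_i$. By Lemma 1, raising one weight cannot decrease $G_W(z)$. Neither can adding an item to $W$.

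For part 3, let $R_1\subseteq R$ be the greedy sets for $z_1$ and $z_1+z_2$, and let $u=a(R_1)-z_1$. If $u\ge0$, let $W''$ consist of $R\setminus R_1$ and, if $u>0$, an artificial item of weight $u$. That item is lighter than the last item of $R_1$, so $W''\preceq W$. Hence

$$G_W(z_1+z_2)-G_W(z_1)=\Phi(z_2,W'')\le G_W(z_2).$$

If $u<0$, then $R_1=R=W$, and the difference equals $\phi(u)-\phi(u-z_2)\le-\phi(-z_2)\le G_W(z_2)$. □

The following correspondence is standard in simultaneous lifting (cf. [12]).

**Lemma 3.** *Inequality (3) defines a facet of $\operatorname{conv}(P)$ if and only if $\alpha$ is a vertex of $\Pi$.*

*Proof.* At a vertex, (4) is tight for $|\bar S|$ pairs $(J,R)$ whose sets $J$ have linearly independent incidence vectors. Take the corresponding sets $(S\setminus R)\cup J$, the set $S$, and the sets $S\setminus\{i\}$ for $i\in S$. They give $n+1$ affinely independent points of $P$ at which (3) is tight.

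If $\alpha\in\Pi$ is not a vertex, then (3) is the average of two nonproportional valid inequalities, so it does not define a facet. □

### 2.2 Sequence independent lifting

The idea is to charge each entering item to its own set of leaving items.

For $M\subseteq S$, list the items of $M$ by decreasing index, followed by those of $S\setminus M$ by increasing index. Let $R(z,M)$ be the shortest nonempty initial segment of this list with weight at least $z$, or $S$ if there is none. Define

$$\psi(z,M)=\Phi(z,R(z,M)).$$

If $M=\emptyset$ or $z>a(M)$, Lemma 2 gives

$$\psi(z,M)=\rho(M)+G_{S\setminus M}(z-a(M)).\tag{5}$$

**Lemma 4.** *Let $J\subseteq\bar S$ and $R\subseteq S$, and let $M_j$, $j\in J$, be pairwise disjoint subsets of $R$. Then*

$$\Phi(a(J),R)\le\sum_{j\in J}\psi(a_j,M_j).$$

The case $|M_j|\le1$ corresponds to the disjoint cardinality constraints of [9]. A knapsack requires sets of arbitrary cardinality.

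*Proof.* Let $J^-=\{j\in J:M_j\ne\emptyset,\ a_j\le a(M_j)\}$ and $J^+=J\setminus J^-$.

For $j\in J^-$, put $K_j=R(a_j,M_j)\subseteq M_j$ and $d_j=a(K_j)-a_j$. Then $d_j$ lies between zero and the weight of the last listed item of $K_j$. For $j\in J^+$, put $K_j=M_j$ and $z_j=a_j-a(M_j)\ge0$. Let $z=\sum_{j\in J^+}z_j$.

Let $W$ consist of $R\setminus\bigcup_jK_j$ and one artificial item of weight $d_j$ for each $j\in J^-$. Since $a(R)-a(J)=a(W)-z$, we have

$$\Phi(a(J),R)=\sum_{j\in J^-}\psi(a_j,M_j)+\sum_{j\in J^+}\rho(M_j)+\Phi(z,W).$$

Map each real item of $W$ to itself, and map the artificial item of $k\in J^-$ to the last listed item of $K_k$. By disjointness, this shows $W\preceq S\setminus M_j$ for every $j\in J^+$. Lemma 2 now yields

$$\Phi(z,W)\le G_W(z)\le\sum_{j\in J^+}G_W(z_j)\le\sum_{j\in J^+}G_{S\setminus M_j}(z_j).$$

This also holds for $J^+=\emptyset$, because $G_W(0)=0$. The claim follows from (5). □

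Entering items may share the space freed by one leaving item, so disjoint sets that make room for them need not exist. However, one shared item is always enough.

**Lemma 5.** *Let $(J,R)$ be feasible, and let $t\in S$ satisfy $b_t\ge b_i$ for all $i\in R$. There are pairwise disjoint sets $M_j\subseteq R\setminus\{t\}$, $j\in J$, such that $M_j\cup\{t\}$ makes room for $b_j$ and $M_j$ is inclusionwise minimal with this property.*

*Proof.* The set $U=R\setminus\{t\}$ satisfies $b(U)\ge b(J)-\sigma-b_t$. Pick $j\in J$ and a minimal $M_j\subseteq U$ with $b(M_j)\ge b_j-\sigma-b_t$.

We have $b(M_j)\le b_j$. This is clear if $M_j$ is empty. Otherwise, minimality gives $b(M_j)<b_j-\sigma-b_t+b_i\le b_j$ for any $i\in M_j$.

Therefore $b(U\setminus M_j)\ge b(J\setminus\{j\})-\sigma-b_t$, and we continue by induction. □

For a nonempty $R\subseteq S$, let $\hat R=(R\cup[\min R])\setminus\{1\}$. Call $R$ *admissible* for $\beta$ if $\hat R\cup\{s\}$ makes room for $\beta$ for some $s\in S$. For $z\ge0$ and $0\le\beta\le B$, define

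$$\eta(z,\beta)=\max\{\Phi(z,R):R\text{ is admissible for }\beta\}.\tag{6}$$

The set $S$ is always admissible. When item 1 has the largest size in $S$, admissibility means that $R$, together with all items preceding it, makes room for $\beta$.

With $f$, $B$ and the items of $S$ fixed, call a function $\theta:\mathbb R_+\times[0,B]\to\mathbb R$ *valid* if the coefficients $\alpha_j=\theta(a_j,b_j)$ make (3) valid for every finite collection of items outside $S$.

**Theorem 6.** *Let $f$ be concave, let $S\neq\emptyset$ satisfy $b(S)\le B$, and put $D=\max_{i\in S}b_i-b_1$.*

1. *The inequality*
$$w\le f(a(S))-\sum_{i\in S}\rho_i(1-x_i)+\sum_{j\in\bar S}\eta(a_j,b_j)x_j\tag{7}$$
*is valid for $P$, and $\eta(z,\beta)\le G(z)$ for all $z$ and $\beta$.*
2. *If $\theta$ is valid and $\theta(z,0)\le G(z)$ for all $z$, then $\theta(z,\beta)\ge\eta(z,\beta+D)$ whenever $\beta+D\le B$.*

*In particular, if $D=0$, then $\eta$ is the pointwise least valid function that does not exceed $G$.*

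*Proof.* The bound $\eta\le G$ is immediate from (6). To prove validity, let $(J,R)$ be feasible. We first find disjoint sets $M_j\subseteq R\setminus\{1\}$ such that each $M_j$, together with one item of $S$, makes room for $b_j$.

If $R=\emptyset$, take every $M_j$ empty. Otherwise apply Lemma 5 with an item $t$ of largest size in $R$. If item 1 lies in one of the resulting sets, replace it there by $t$. The sets remain disjoint, and the modified set makes room together with item 1.

Now let $R_j=R(a_j,M_j)$. Either $R_j\supseteq M_j$, or every item of $M_j\setminus R_j$ has index below $\min R_j$. In both cases $\hat R_j\supseteq M_j$, so $R_j$ is admissible for $b_j$. Hence $\psi(a_j,M_j)\le\eta(a_j,b_j)$, and Lemma 4 gives (4).

For part 2, let $R$ attain $\eta(z,\beta+D)$, and put $p=\min R-1$. By admissibility and the definition of $D$, the set $R\cup[p]=\hat R\cup\{1\}$ makes room for $\beta$. Consider two outside items whose weights and sizes are $(z,\beta)$ and $(a([p]),0)$. By (4),

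$$\theta(z,\beta)+\theta(a([p]),0)\ge\Phi\big(z+a([p]),R\cup[p]\big)=\Phi(z,R)+\rho([p]).$$

By assumption and Lemma 2, $\theta(a([p]),0)\le G(a([p]))=\rho([p])$. Thus $\theta(z,\beta)\ge\Phi(z,R)$. □

*Remark.* The coefficient $\gamma(z,k_0)$ of [11] is the value of the continuous relaxation of $\max\{\Phi(z,R):|R|\ge l-k_0\}$. The value $G(z)=\psi(z,\emptyset)$ is attained by a nonempty set, so $\eta\le G\le\gamma$ whenever $k_0\ge l-1$. By the choice of $k_0$ in [11], this holds as soon as one outside item can enter after at most one removal. For $k_0\le l-2$ we claim no comparison between $\eta$ and $\gamma$. Theorem 15 covers that case.

In two situations the exact function $\zeta$ can be used directly. Let $s$ be an item of largest size in $S$. Let $\mathcal M_j$ be the family of minimal sets $M\subseteq S\setminus\{s\}$ such that $M\cup\{s\}$ makes room for $b_j$.

**Proposition 7.** *Suppose that one of the following holds:*

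1. *$a_j\le a(M)$ for all $j\in\bar S$ and $M\in\mathcal M_j$;*
2. *$s=1$, and $a_j>a(M)$ for all $j\in\bar S$ and $M\in\mathcal M_j$.*

*Then $\alpha_j=\zeta(a_j,b_j)$ gives the unique facet-defining lifting.*

*Proof.* These coefficients are lower bounds on $\Pi$. If they satisfy (4), they form its only vertex, and Lemma 3 applies. So let $(J,R)$ be feasible.

Consider case 1. If $R=\emptyset$, then $a_j=0$ and $\zeta(a_j,b_j)=0$ for all $j\in J$, and (4) holds. Otherwise apply Lemma 5 with an item $t$ of largest size in $R$, taking $t=s$ if $s\in R$. Each $M_j$ contains a member of $\mathcal M_j$, so $d_j=a(M_j)-a_j\ge0$.

By Lemma 1, deleting the items of $R$ outside $\{t\}\cup\bigcup_jM_j$ does not decrease $\Phi$. Together with convexity, this gives

$$\begin{aligned}\Phi(a(J),R)&\le\sum_j\rho(M_j)+\phi(a_t)-\phi\Big(a_t+\sum_jd_j\Big)\\&\le\sum_j\big[\rho(M_j)+\phi(a_t)-\phi(a_t+d_j)\big].\end{aligned}$$

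The $j$th term equals $\Phi(a_j,M_j\cup\{t\})\le\zeta(a_j,b_j)$.

In case 2, Lemma 5 with $t=1$ gives disjoint sets $M_j\in\mathcal M_j$. Since $a_j>a(M_j)$, the set $R(a_j,M_j)$ contains $M_j\cup\{1\}$ and so makes room for $b_j$. Hence $\psi(a_j,M_j)\le\zeta(a_j,b_j)$, and Lemma 4 gives (4). □

*Example 8.* After sorting, the instance of [11, Example 7] has $f(t)=-e^{-t}$, $B=1$, $S=[4]$ and

$$a=(0.6395,\,0.4233,\,0.3621,\,0.3008,\,0.1164,\,0.0448),$$
$$b=(0.1047,\,0.3884,\,0.1892,\,0.3023,\,0.5938,\,0.6699).$$

Each outside item needs at least two removals and is lighter than every item of $S$. Thus case 1 of Proposition 7 applies. The rounded coefficients are as follows.

| Lifting | Maximizing set $R$ | $\alpha_5$ | $\alpha_6$ |
|---|---|---|---|
| As reported in [11] | – | 0.0374 | 0.0169 |
| Function $G$ of [9] | $\{1\}$ | 0.0371 | 0.0148 |
| Inequality (7) | $\{2\}$ | 0.0299 | 0.0119 |
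| Facet of Proposition 7 | $\{2,4\}$ | 0.0074 | −0.0168 |

### 2.3 Computing the lifting coefficients

We count arithmetic operations, roundings and evaluations of $f$. Problem (6) still contains a knapsack constraint, so we evaluate a relaxation of it.

Let $h(\beta)$ be the least cardinality of a set that makes room for $\beta$. It is found by sorting the sizes. Since $|\hat R|=|R|+\min R-2$, an admissible set satisfies $|R|+\min R>h(\beta)$. Define

$$\bar\eta(z,\beta)=\max\{\Phi(z,R):\emptyset\ne R\subseteq S,\ |R|+\min R>h(\beta)\}.$$

Then $\eta\le\bar\eta\le G$, so $\bar\eta$ is valid. If all items of $S$ have the same size, then $\bar\eta=\eta$.

**Proposition 9.** *The value $\bar\eta(z,\beta)$ can be computed in $O(|S|^2)$ operations.*

*Proof.* Let $h=\max\{h(\beta),1\}$. Then $\bar\eta(z,\beta)$ is the largest of the values

$$\max\{\Phi(z,R):R\subseteq S\setminus[p],\ |R|\ge h-p\},\qquad p=0,\dots,h-1.$$

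Fix $p$. We show that this problem has an optimal set of the form found in [11, Lemmas 2 and 3].

The process in the proof of Lemma 2 changes $|R|$ by at most one per step. Hence some optimal set either is the greedy set of $S\setminus[p]$ or has exactly $h-p$ items.

In the latter case, if $R\ne S\setminus[p]$, let $i'$ and $i''$ be the first and last items of $S\setminus[p]$ outside $R$. Suppose that some $i\in R$ lies between them. By part 3 of Lemma 1, replacing $i$ by one of $i'$ and $i''$ does not decrease $\Phi$, and it reduces $i''-i'$. We may therefore assume that $R$ is the union of a prefix and a suffix of $S\setminus[p]$.

This leaves $O(l)$ candidates for each $p$. Each is evaluated in constant time from partial sums of $a$ and $\rho$. □

### 2.4 Matroid constraints

Lemma 4 does not involve the knapsack. It also extends the facets of [9] from partition matroids to all matroids.

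**Corollary 10.** *Replace the knapsack constraint in (2) by independence in a loopless matroid, and let $S\ne\emptyset$ be independent. If $S\cup\{j\}$ is independent, put $\alpha_j=G(a_j)$. Otherwise let $C_j\cup\{j\}$, with $C_j\subseteq S$, be its unique circuit, and put $\alpha_j=\max_{i\in C_j}\psi(a_j,\{i\})$. Then (3) defines a facet of the convex hull.*

*Proof.* Let $(S\setminus R)\cup J$ be independent, and let $J'$ consist of the items of $J$ spanned by $S$. For $K\subseteq J'$, put $C=\bigcup_{j\in K}C_j$. The independent set $K\cup(C\setminus R)$ is spanned by $C$, so $|K|\le|C\cap R|$.

By Hall's theorem there are distinct items $i_j\in C_j\cap R$, $j\in J'$. Apply Lemma 4 with $M_j=\{i_j\}$ for $j\in J'$ and $M_j=\emptyset$ otherwise. This proves validity.

Since $i\in R(a_j,\{i\})$, each $\alpha_j$ equals $\Phi(a_j,R_j)$ for some $R_j$ with $(S\setminus R_j)\cup\{j\}$ independent. These sets, together with $S$ and the sets $S\setminus\{i\}$, give $n+1$ affinely independent tight points. □

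## 3 Approximating lifted facets

We return to an arbitrary knapsack constraint. Exact lifting is hard even for one variable.

**Proposition 11.** *Computing a facet-defining lifting is NP-hard, even if $|\bar S|=1$ and $f$ is a strictly concave quadratic that is increasing on $[0,a(N)]$.*

*Proof.* Let $s_1,\dots,s_{2q}$ be positive integers with sum $2\Sigma$, where $q\ge2$. It is NP-complete to decide whether $q$ of them sum to $\Sigma$ [4].

Put $K=2\Sigma^2+1$, $S=[2q]$, $a_i=b_i=K+s_i$ and $B=b(S)$. Add one outside item of weight $0$ and size $\beta=qK+\Sigma$. Let $f(t)=(2a(N)+1)t-t^2$. By Lemma 3, the only facet-defining coefficient is $\zeta(0,\beta)$. Moreover,

$$\Phi(0,R)=-2E(R),\qquad\text{where }E(R)=\sum_{i,k\in R,\ i<k}a_ia_k.$$

A set $R$ makes room for $\beta$ exactly when $|R|>q$, or $|R|=q$ and $s(R)\ge\Sigma$. Let $E_0=\binom q2K^2+(q-1)K\Sigma$. If $|R|>q$, then $E(R)\ge\binom{q+1}2K^2\ge E_0+K$. If $|R|=q$, then

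$$E(R)=E_0+(q-1)K\,(s(R)-\Sigma)+r,\qquad 0\le r\le2\Sigma^2<K.$$

Hence $\zeta(0,\beta)>-2(E_0+K)$ if and only if the answer is yes. □

From now on, $f$ is concave and nondecreasing on $[0,a(N)]$, with $\Delta=f(a(N))-f(0)>0$. Let $m=|\bar S|\ge1$. In the lemmas and proofs below we shift and scale $f$ so that $f(0)=0$ and $\Delta=1$. Then $0\le\rho_i\le1$.

**Lemma 12.** *Every $\alpha\in\Pi$ satisfies $\alpha\ge-\mathbf 1$, and it stays in $\Pi$ when a coordinate larger than $1$ is lowered to $1$. Hence all vertices of $\Pi$ lie in $[-1,1]^m$.*

*Proof.* The pair $(\{j\},S)$ is feasible, and $\Phi(a_j,S)=f(a_j)-f(a(S))+\rho(S)\ge-1$.

If $(J,R)$ is feasible and $j\in J$, then $(J\setminus\{j\},R)$ is feasible. Therefore

$$\Phi(a(J),R)\le\Phi(a(J\setminus\{j\}),R)+1\le\alpha(J\setminus\{j\})+1,$$

so $\alpha_j=1$ suffices. Finally, a coordinate larger than $1$ can be moved in both directions within $\Pi$, which is impossible at a vertex. □

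The next lemma uses the rounding technique of Ibarra and Kim [6]. Knapsack approximation schemes have also been used for approximate separation, for example in [3].

**Lemma 13.** *Let $\alpha\in[-1,1]^m$ and $\delta\in(0,1)$. In time polynomial in $n$ and $1/\delta$, one can find a feasible pair that maximizes $\Phi(a(J),R)-\alpha(J)$ to within $\delta$. The same holds if $J$ must contain a prescribed item.*

*Proof.* Put $g_i=\rho_i$ on $S$ and $g_j=\alpha_j$ on $\bar S$. Up to a constant, the objective is $f(a(T))-g(T)$, where $T=(S\setminus R)\cup J$.

Let $T^*$ be optimal. Guess its largest weight $a^*$, taken as zero if $T^*$ is empty, and discard all heavier items. If $a^*>0$, round the weights down to multiples of $\delta a^*/(2n)$. Round the $g_i$ up to multiples of $\delta/(2n)$. Each of the two rounded sums takes $O(n^2/\delta)$ values. For every attainable pair of values, dynamic programming finds a set of least size that contains the prescribed item, if there is one.

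The set $T$ stored for the pair of $T^*$ fits in the knapsack. It satisfies $g(T)\le g(T^*)+\delta/2$ and $a(T)\ge(1-\delta/2)a(T^*)$. By monotonicity and concavity,

$$f(a(T))\ge(1-\delta/2)f(a(T^*))\ge f(a(T^*))-\delta/2.$$

It suffices to return the best stored set that fits, over all guesses. □

For $c\in\mathbb R^m_+$, let $\omega(c)=\min\{c'\alpha:\alpha\in\Pi\}$. This minimum is attained at a vertex.

**Lemma 14.** *For $c\in[0,2]^m$ and $\delta\in(0,1)$, a number $\tilde\omega(c)$ with $|\tilde\omega(c)-\omega(c)|\le\delta$ can be computed in time polynomial in $n$ and $1/\delta$.*

*Proof.* Let $V(\alpha)$ be the maximum of $\Phi(a(J),R)-\alpha(J)$ over feasible pairs, and let $F(\alpha)=c'\alpha+\|c\|_1V(\alpha)$. The pair $(\emptyset,\emptyset)$ shows that $V\ge0$. By (4) we have $\alpha+V(\alpha)\mathbf 1\in\Pi$, so $F\ge\omega(c)$. Equality holds at an optimal vertex $v\in[-1,1]^m$.

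The function $F$ is a maximum of affine functions whose gradients have squared norm at most $4m^3$. At any $\alpha^k\in[-1,1]^m$, Lemma 13 supplies one of them, say $\ell_k$, with $\ell_k(\alpha^k)\ge F(\alpha^k)-\delta$.

Start at $\alpha^1=0$, and let $\alpha^{k+1}$ be the projection of $\alpha^k-\tau\nabla\ell_k$ onto $[-1,1]^m$. Then

$$\|\alpha^{k+1}-v\|^2\le\|\alpha^k-v\|^2-2\tau\big(\ell_k(\alpha^k)-\ell_k(v)\big)+4\tau^2m^3.$$

Sum over $k\le K$ and use $\ell_k(v)\le\omega(c)$. This gives

$$\omega(c)-\delta\le\min_{k\le K}\ell_k(\alpha^k)\le\omega(c)+\frac m{2\tau K}+2\tau m^3.$$

Take $\tau=\delta/(4m^3)$ and $K=\lceil m/(\tau\delta)\rceil$, and return this minimum. □

A nearly optimal point of $\Pi$ can be far from every vertex, so Lemma 14 alone does not approximate a facet. We perturb the objective until $\omega$ has small second differences, and then read a vertex off its first differences. The quadratic perturbation is in the spirit of the smooth variational principle of Borwein and Preiss [2].

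**Theorem 15.** *Let $f$ be concave and nondecreasing on $[0,a(N)]$, let $b(S)\le B$, and let $\epsilon\in(0,1)$. Each of the following can be done deterministically in time polynomial in $n$ and $1/\epsilon$.*

1. *Given $\bar\alpha\in\Pi$, find $\alpha\in\Pi$ with $\alpha\le\bar\alpha$ such that lowering any coefficient by more than $\epsilon\Delta$ makes (3) invalid.*
2. *Given $\bar x\in[0,1]^{\bar S}$, find $\alpha\in\Pi$ such that*
$$\bar x'\alpha\le\min_{\bar\alpha\in\Pi}\bar x'\bar\alpha+\epsilon\Delta$$
*and $v\le\alpha\le v+\epsilon\Delta\mathbf 1$ for the coefficient vector $v$ of some facet-defining lifting.*

*Proof.* For part 1, start from $\alpha_j=\min\{\bar\alpha_j,1\}$. This vector lies in $\Pi$ by Lemma 12. Process the items $j\in\bar S$ in turn. With the other coordinates fixed, the least valid value of $\alpha_j$ is

$$\mu_j=\max\{\Phi(a(J),R)-\alpha(J\setminus\{j\}):(J,R)\text{ feasible},\ j\in J\}.$$

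Lemma 13 gives a number in $[\mu_j,\mu_j+\epsilon]$. Replace $\alpha_j$ by this number if it is smaller. Validity is preserved. Later reductions of other coordinates can only increase $\mu_j$, so the final vector has the stated property.

For part 2, put

$$\kappa=\frac\epsilon{8m},\qquad L=\frac m\kappa,\qquad t=\frac\kappa{12L},\qquad\delta=Lt^2,\qquad c^0=\bar x+2\kappa\mathbf 1.$$

Let $H(c)=\omega(c)+L\|c-c^0\|^2$. Define $\tilde H$ in the same way from the estimates of Lemma 14 with accuracy $\delta$. Write $e^j$ for the $j$th unit vector. Starting at $c=c^0$, move to a neighbor $c\pm te^j$ whenever this lowers $\tilde H$ by at least $3\delta$. Each move lowers $H$ by at least $\delta$.

By Lemma 12, $|\omega(c)-\omega(c^0)|\le m\|c-c^0\|$ for $c\ge0$. Thus $H(c)\le H(c^0)$ implies $\|c-c^0\|\le\kappa$. By induction, all visited points and their neighbors lie in $[0,2]^m$. All visited points also satisfy $H(c)\ge H(c^0)-m\kappa$. The search therefore stops after at most $m\kappa/\delta$ moves, which is polynomial in $m$ and $1/\epsilon$.

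Let $c$ be the final point. Adding the two stopping conditions for coordinate $j$ gives

$$2\tilde\omega(c)-\tilde\omega(c+te^j)-\tilde\omega(c-te^j)<6\delta+2Lt^2=8\delta.\tag{8}$$

Return

$$\alpha_j=\frac{\tilde\omega(c)-\tilde\omega(c-te^j)+2\delta}{t}.$$

Let $v$ be a vertex attaining $\omega(c)$. By Lemma 3 it defines a facet. From $\omega(c\pm te^j)\le\omega(c)\pm tv_j$ we obtain

$$\tilde\omega(c+te^j)-\tilde\omega(c)-2\delta\le tv_j\le t\alpha_j.$$

With (8), this gives $0\le\alpha_j-v_j\le12\delta/t=\kappa\le\epsilon$. In particular $\alpha\ge v$, so $\alpha\in\Pi$.

Finally, $\|c-\bar x\|_1\le3m\kappa$, and all vertices lie in $[-1,1]^m$. Hence

$$\bar x'\alpha\le\bar x'v+m\kappa\le\omega(c)+4m\kappa\le\omega(\bar x)+7m\kappa\le\omega(\bar x)+\epsilon.\qquad\square$$

*Remark.* Part 1 uses only (4), the first sentence of Lemma 12, and Lemma 13. None of these requires $b(S)\le B$. It therefore applies to the inequality of [11, Theorem 6] for every $k_0$, even when $S$ does not fit in the knapsack.

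## 4 Conclusion

We strengthened the lifted inequalities of [11] and [9] in the presence of a knapsack constraint. Charging entering items to disjoint sets of leaving items gives a valid lifting function that never exceeds the unconstrained one. It is the least such function when a heaviest item of $S$ is also a largest one. For nondecreasing utilities and arbitrary knapsacks, a nearly most violated lifted facet can be approximated to any additive accuracy, while exact computation is NP-hard.

All of these results concern a given seed set $S$. We have not addressed the choice of $S$, and we have not tested the inequalities in a branch-and-cut code.
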